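\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,amsfonts,enumerate}

\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\CQ}{\mathrm{CQ}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Exact Hidden Convexity in Multi-Constraint Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global convergence theory of multi-constraint extremum seeking rests on three assumptions: a constraint qualification for a quadratic program at every point, a unique KKT point, and compactness. We ask which nonconvex programs they admit. For real-analytic data, after eliminating the equality constraints, these are exactly the convex programs in disguise. One locally Lipschitz change of variables makes the objective convex on the feasible set, and makes the violation of every nonnegative combination of the constraints convex everywhere. No function value is altered, and no nondegeneracy or topological hypothesis is needed. The penalty function used in the Lyapunov analysis becomes convex on compact sets. For smooth data the same holds in every dimension other than five, except that Lipschitz continuity can fail at the minimizer.
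\end{abstract}

\section{Introduction}
Extremum seeking (ES) optimizes functions that can be measured but are not known. A user must therefore judge from qualitative knowledge whether a convergence theorem applies, and it matters what its hypotheses really say. This paper determines what they say for ES with several constraints.

Williams, Cort\'es and Scheinker \cite{wcs} proposed Generalized Multi-Constraint Extremum Seeking (GMC-ES), which feeds gradient estimates into the quadratic program (QP) of the safe gradient flow \cite{ac}. Their stability statements use three assumptions. The QP satisfies the Mangasarian--Fromovitz constraint qualification (MFCQ) at every point, the nonlinear program has a single Karush--Kuhn--Tucker (KKT) point, and relaxed feasible sets are compact. Convexity is not assumed. The first assumption is the unusual one: it is imposed arbitrarily far from the feasible set, and it couples the violated constraints to the satisfied ones.

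An easy way to produce such programs is to take a suitable convex program and deform its variables. We ask whether there are any others. One might expect many, since a single map would have to serve all constraints and the objective at once. Moreover, the assumptions allow tangent constraint surfaces and a degenerate minimizer on a corner. We show that there are no others, provided convexity is required only of the quantities that define the program: the objective on the feasible set and the constraint violations.

\textbf{Contributions:}
Given compactness, we prove that the other two assumptions are equivalent to the existence of a convexifying chart (Theorem~\ref{thm:main}). For real-analytic data this holds in every dimension, and the chart is locally Lipschitz even at a degenerate minimizer. The Lyapunov function of \cite{wcs} is convex in this chart, on compact sets and for small penalty parameter. We also characterize the constraint qualification on its own (Theorem~\ref{thm:constraints}), and we obtain a diffeomorphism under a second-order condition (Theorem~\ref{thm:smooth}). A by-product is a converse to hidden convexity: a compact real-analytic program with MFCQ and one KKT point is the Lipschitz image of a convex program (Corollary~\ref{cor:converse}). The results are qualitative and give no bound on Lipschitz constants.

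\textbf{Literature (hidden convexity, normal forms):}
The works \cite{fhh,fhlw} assume a convexifying change of variables with Lipschitz inverse, and deduce global optimality of stationary points and convergence rates. We go in the opposite direction. The converses we know for constrained programs produce an invexity kernel \cite{martin} or descent paths and a Lyapunov-like function \cite{zl}, but not convex coordinates.

The closest results concern one unconstrained function. A Lyapunov function can be turned into a norm by a homeomorphism \cite{gsw,ks}, with a dimensional exception of the same origin as ours. Boumal, Criscitiello and Rebjock \cite{bcr} determine when a smooth Polyak--\L ojasiewicz function is a quadratic in suitable coordinates, and Sontag \cite{sontag} treats other gradient dominated functions. These constructions straighten the level sets of one function. Here a continuum of functions with crossing level sets must be handled together.

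Our use of vector fields under MFCQ follows \cite{gjr}, and the homotopy argument for level sets is Wilson's \cite{wilson}. Proposition~\ref{prop:radial} is a radial, noncompact relative of the convexification of monotone functions in \cite{sml}. The extension of boundary data in Section~\ref{sec:design} uses the classical bounded slope condition \cite{hartman}.

\section{Preliminaries on Changes of Variables}
Smooth means $C^\infty$. A \emph{$C^2$ homeomorphism} is a homeomorphism of class $C^2$ whose inverse need not be differentiable. We write $[s]_+=\max\{s,0\}$, and $\lip\psi(y)$ for the infimum of the Lipschitz constants of $\psi$ on neighborhoods of $y$ in its domain. A vector field $X$ has flow $X_s$ and Lie derivative $\Lie_X$. The letter $c$ denotes positive constants that may change from line to line.

Our first tool says that radially increasing functions become convex when space is compressed strongly enough.

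\begin{proposition}[Radial convexification]\label{prop:radial}
Let $U$ be a compact metric space. Let $\gamma_u:\R^d\setminus\{0\}\to\R$, $u\in U$, be jointly continuous in $(u,x)$ together with their first two derivatives in $x$. Let $A\subset U\times\{\|x\|\ge1\}$ be closed. Suppose that $x^\top\nabla\gamma_u(x)>0$ on $A$, and that $\nabla^2\gamma_u(x)\succ0$ at the points of $A$ with $\|x\|\le2$.

Then there are an open ball $B$ centered at $0$ and a radial diffeomorphism $T:B\to\R^d$, equal to the identity for $\|y\|\le1$, such that $\Gamma_u=\gamma_u\circ T$ satisfies, whenever $(u,T(y))\in A$:
\begin{enumerate}[i)]
\item $\nabla^2\Gamma_u(y)\succ0$;
\item $y^\top\nabla\Gamma_u(y)\ge\Gamma_u(y)+1$ if $\|T(y)\|\ge2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $x=e^s\omega$ and $y=r\omega$ with $\|\omega\|=1$, and put $D=x^\top\nabla\gamma_u(x)$. By compactness there is a continuous function $N(s)\ge1$ such that, on $A$,
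\[
\max\{\|x\|\|\nabla\gamma_u\|,\ \|x\|^2\|\nabla^2\gamma_u\|,\ |\gamma_u|+1\}\le ND .
\]
Let $k(s)=1$ for $s\le0$ and $k(s)=1+e^{w(s)}$ for $s>0$, where $w(s)=w_0(s)-1/s$. Choose $w_0$ smooth on $[0,\infty)$ and so steep that
\[
w'\ge2N^2+4N\ \ (s>0),\qquad k-1\ge4N\ \ (s\ge\log2).
\]
Define $T$ by $\log r=\int_0^s 1/k$. The function $k$ is smooth and $\int_0^\infty1/k<\infty$, so $T$ is a diffeomorphism from a ball onto $\R^d$. Statement ii) follows from $y^\top\nabla\Gamma_u=kD$.

Let $y$ move with constant nonzero velocity, and put $a=\dot s$ and $v=\dot\omega$. Then $\dot r/r=a/k$, $\ddot r=r\|v\|^2$ and $\ddot\omega=-\|v\|^2\omega-2(a/k)v$. Hence $\dot x=\|x\|(a\omega+v)\neq0$ and
\[
\frac{\ddot x}{\|x\|}=\Big(\frac{k'+k-1}{k}a^2+(k-1)\|v\|^2\Big)\omega+2\frac{k-1}{k}av .
\]
This vanishes for $s=0$. For $s>0$ use $k'=(k-1)w'$ and $2N|a|\|v\|/k\le\frac12\|v\|^2+2N^2a^2/k$ to get, on $A$,
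\[
\nabla\gamma_u^\top\ddot x\ge D(k-1)\Big(\frac{w'-2N^2}{k}a^2+\frac12\|v\|^2\Big)\ge0 .
\]
The second derivative of $\Gamma_u$ along the line is $\dot x^\top\nabla^2\gamma_u\dot x+\nabla\gamma_u^\top\ddot x$. For $\|x\|\le2$ the first term is positive. For $\|x\|\ge2$ the first term is at least $-ND(a^2+\|v\|^2)$ and the second is at least $2ND(a^2+\|v\|^2)$. This proves i).
\end{proof}

The remaining tools are needed only for real-analytic data. The first is a variant of \cite[Corollary 3.4]{milnorsing}.

\begin{proposition}[Gradients near a common zero]\label{prop:curve}
Let $\psi_1,\dots,\psi_k$ be real-analytic near $0\in\R^d$ and vanish at $0$. For $x$ close to $0$, if $\sum_j\lambda_j\nabla\psi_j(x)=0$ and $\lambda_j\psi_j(x)\ge0$ for all $j$, then $\lambda_j\psi_j(x)=0$ for all $j$.
\end{proposition}
\begin{proof}
Otherwise the curve selection lemma gives an analytic arc $(x(s),\lambda(s))$, with $x(0)=0$ and $\|\lambda\|=1$, that consists of counterexamples for $s>0$. For small $s>0$, each $\psi_j\circ x$ has the same sign as its derivative. Hence $0=\sum_j\lambda_j(\psi_j\circ x)'>0$, a contradiction.
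\end{proof}

The next two theorems are due to G.~Valette and to Paw\l ucki.

\begin{theorem}[Lipschitz conic structure {\cite[Theorem 1.3]{valette}}]\label{thm:valette}
Let $S\subset\R^k$ be subanalytic with $0\in S$. For small $\delta>0$ there is a Lipschitz subanalytic homeomorphism $J$ from the cone $\{sx:0\le s\le1,\ x\in S,\ \|x\|=\delta\}$ onto $S\cap\{\|x\|\le\delta\}$. It preserves the norm and fixes the points of norm $\delta$, and $J^{-1}$ is Lipschitz outside each neighborhood of $0$.
\end{theorem}

\begin{theorem}[Strict triangulation \cite{pawlucki}]\label{thm:pawlucki}
Let $\psi$ be a continuous subanalytic map from a compact subanalytic set $I\subset\R^k$ to a Euclidean space. There are a compact polyhedron $\Pi\subset\R^k$ and a subanalytic homeomorphism $\chi:\Pi\to I$ such that $\chi$ and $\psi\circ\chi$ extend to $C^2$ maps near $\Pi$.
\end{theorem}

\begin{proposition}[Smoothing by reparametrization]\label{prop:reparam}
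Let $\Sigma$ be diffeomorphic to $S^k$, $k\ge1$. Let $\psi$ be a vector-valued map defined near $p\in\Sigma$ that is continuous and subanalytic in some smooth coordinates. Then there is a $C^2$ homeomorphism $\sigma:S^k\to\Sigma$ such that $\psi\circ\sigma$ is $C^2$ near $\sigma^{-1}(p)$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:pawlucki} on a small coordinate cube $I$ centered at $p$. Subanalytically homeomorphic polyhedra are piecewise linearly homeomorphic \cite{sy}. So $\inter\Pi$ is piecewise linearly homeomorphic to $\R^k$, and therefore diffeomorphic to it \cite{munkres}. By the disc theorem \cite[Chapter 8]{hirsch}, there is a diffeomorphism from $\inter I$ onto $\Sigma$ minus a point that equals the inclusion near $p$. Composing these maps with $\chi$ and passing to one-point compactifications gives a homeomorphism $\sigma_0:S^k\to\Sigma$. It has the required properties, except that it may fail to be $C^2$ at the added point.

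In coordinates centered at that point and at its image, replace $\sigma_0$ by $\kappa(\|\sigma_0\|)\sigma_0/\|\sigma_0\|$. Here $\kappa$ is an increasing diffeomorphism of $(0,\infty)$ that is the identity outside a short interval $(0,r_0)$. The first two derivatives of $\sigma_0$ are bounded on $\{\|\sigma_0\|=r\}$, locally uniformly in $r>0$. So if $\kappa,\kappa',\kappa''$ tend to zero fast enough as $r\to0$, the first two derivatives of the new map tend to zero at the added point. The new map is then $C^2$.
\end{proof}

\textbf{Organization:} Section~\ref{sec:constraints} recalls the assumptions, defines convexifying charts, and constructs one outside the feasible set. Section~\ref{sec:objective} extends it inside and proves the main results. Section~\ref{sec:examples} shows by examples that several natural strengthenings are false.

\section{Convexity of the Constraints}\label{sec:constraints}
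\subsection{Assumptions and Charts}
Let $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^l$ be smooth, with $m\ge1$ and $0\le l<n$. Consider
\begin{equation}\label{eq:nlp}
\text{minimize } f(\theta)\quad\text{subject to}\quad g(\theta)\le0,\ \ h(\theta)=0 ,
\end{equation}
with feasible set $\C$. For $\bar g,\bar h\ge0$ let $\C_{\bar g,\bar h}=\{g\le\bar g,\ |h|\le\bar h\}$. Given $\alpha>0$, the velocity of the safe gradient flow at $\theta$ minimizes $\|\xi+\nabla f(\theta)\|^2$ subject to
\begin{equation}\label{eq:qp}
\frac{\partial g}{\partial\theta}\xi\le-\alpha g(\theta),\qquad\frac{\partial h}{\partial\theta}\xi=-\alpha h(\theta).
\end{equation}
The analysis in \cite{wcs} uses the Lyapunov function
\[
V_\epsilon=f+\frac1\epsilon\sum_{i=1}^m[g_i]_++\frac1\epsilon\sum_{j=1}^l|h_j|
\]
and the following hypotheses.

\begin{assumption}\label{as:cq}
At every $\theta\in\R^n$ the QP is feasible and MFCQ holds at its solution.
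\end{assumption}
\begin{assumption}\label{as:kkt}
Problem \eqref{eq:nlp} has exactly one KKT point $\theta^*$, and this point is its unique minimizer.
\end{assumption}
\begin{assumption}\label{as:compact}
Every point lies in a compact set of the form $\C_{\bar g,\bar h}$.
\end{assumption}

Since $\dot h=-\alpha h$ along the flow, we eliminate the equality constraints and work on the invariant set $\M=\{h=0\}$. We assume throughout that $\M\ne\emptyset$ and that $\partial h/\partial\theta$ has full row rank on $\M$. Thus $\M$ is a manifold of dimension $d=n-l$, and $\M=\R^n$ if $l=0$. Interiors and boundaries of its subsets are taken in $\M$.

Let $\Delta\subset\R^m$ be the probability simplex and put $g_u=u^\top g$. Fix a closed set $U\subset\Delta$ that contains the vertices, which we identify with the indices $i$. We say that $\CQ(U)$ holds if at every $\theta\in\M$ there is a $\xi\in T_\theta\M$ with
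\begin{equation}\label{eq:cq}
\nabla g_u(\theta)^\top\xi>0\quad\text{for all }u\in U\text{ with }g_u(\theta)\ge0 .
\end{equation}
If $U$ is the set of vertices, this is the extended MFCQ on $\M$. The case $U=\Delta$ is that of \cite{wcs}.

\begin{proposition}[Meaning of MFCQ for the QP]\label{prop:meaning}
Assumption~\ref{as:cq} holds at all points of $\M$ if and only if $\CQ(\Delta)$ holds.
\end{proposition}
\begin{proof}
For affine constraints, feasibility and MFCQ together amount to Slater's condition. At $\theta\in\M$ this says that $\alpha g+\frac{\partial g}{\partial\theta}\xi<0$ for some $\xi\in T_\theta\M$. Then $-\xi$ satisfies \eqref{eq:cq}. If there is no such $\xi$, separate the affine space $\alpha g+\frac{\partial g}{\partial\theta}T_\theta\M$ from the open negative orthant. This gives $u\in\Delta$ with $g_u(\theta)\ge0$ and $\nabla g_u(\theta)\perp T_\theta\M$, so \eqref{eq:cq} fails.
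\end{proof}

\begin{definition}\label{def:chart}
A \emph{chart} is a homeomorphism $\Psi$ from an open convex set $\Omega\subset\R^d$ onto $\M$. With $K=\Psi^{-1}(\C)$, we consider two properties.
\begin{enumerate}
\item[(C1)] There are convex functions $G_u:\Omega\to\R$, $u\in U$, all negative at one common point, such that $g_u\circ\Psi=G_u$ wherever either side is nonnegative. The restriction of $\Psi$ to $\Omega\setminus\inter K$ is locally Lipschitz.
\item[(C2)] The function $f\circ\Psi$ is convex on $K$ and has a unique minimizer $y^*$ there. The map $\Psi$ is locally Lipschitz on $\Omega\setminus\{y^*\}$.
\end{enumerate}
\end{definition}

Under (C1) the set $K$ and all violations $[g_u]_+\circ\Psi$ are convex. Under both properties, \eqref{eq:nlp} becomes a convex program with a Slater point.

\begin{proposition}[Charts imply the assumptions]\label{prop:easy}
Property (C1) implies $\CQ(U)$. Properties (C1) and (C2) together imply Assumption~\ref{as:kkt}.
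\end{proposition}
\begin{proof}
Let $y_0$ be the common point and let $\theta=\Psi(y)$. If $y\in\inter K$, then $g(\theta)<0$ and \eqref{eq:cq} is vacuous. Otherwise $y_s=y+s(y-y_0)$ lies in $\Omega\setminus\inter K$ for small $s>0$, so $(\Psi(y_s)-\theta)/s$ has a cluster point $\xi\in T_\theta\M$ as $s\downarrow0$. If $g_u(\theta)\ge0$, convexity gives $G_u(y_s)\ge G_u(y)+s|G_u(y_0)|$. Hence $\nabla g_u(\theta)^\top\xi>0$.

In particular MFCQ holds on $\C$, so under (C2) the minimizer $\theta^*=\Psi(y^*)$ is a KKT point. For $y\in K\setminus\{y^*\}$ use $y_s=y+s(y^*-y)$ instead. The cluster point $\xi\in T_\theta\M$ then satisfies $\nabla g_i^\top\xi\le0$ for active $i$, and
\begin{equation}\label{eq:domination}
\nabla f^\top\xi\le f(\theta^*)-f(\theta)<0,\quad\|\xi\|\le\|y-y^*\|\lip\Psi(y).
\end{equation}
So $\theta$ is not a KKT point.
\end{proof}

\subsection{Two Flows and a Sphere}
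We turn to the converse. In the constructions of this section and the next, $\CQ(U)$ and Assumption~\ref{as:compact} are in force. MFCQ alone does not make the solution of a parametric QP locally Lipschitz \cite{mac}, so we use smooth substitutes for the safe gradient flow.

A vector that satisfies \eqref{eq:cq}, extended as a constant in local coordinates, satisfies it at nearby points because $U$ is compact. A partition of unity gives a smooth field $X$ on $\M$ with
\begin{equation}\label{eq:X}
\Lie_Xg_u>0\quad\text{wherever }g_u\ge0,\qquad u\in U .
\end{equation}
We multiply $X$ by a positive function to make it complete. We may keep it constant in given coordinates near one given point.

In backward time no $[g_i]_+$ increases, so each backward orbit stays in a compact set. There $\Lie_Xg_i\ge c$ whenever $g_i\ge0$. Hence the orbit enters the backward invariant set $\{g<0\}=\inter\C$. In particular $\C$ is compact and nonempty.

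Let $P=\sum_i\exp(-1/[g_i]_+)$, with $\exp(-1/0)=0$. This function is smooth and vanishes exactly on $\C$, and $\Lie_XP>0$ off $\C$. Take a compact neighborhood $\mathcal N$ of $\C$ and $\delta_0>0$ with $P>\delta_0$ on $\bd\mathcal N$. Put
\[
W=\mathcal N\cap\{P\le\delta_0\},\qquad\Sigma=\bd W .
\]
Then $W$ is a compact smooth manifold with boundary, and $X$ points strictly outward on $\Sigma$. A forward orbit that starts in $W\setminus\inter\C$ must leave $W$, because some $g_i$ grows at a rate bounded below while it stays. Therefore $(p,s)\mapsto X_s(p)$ is a diffeomorphism from $\Sigma\times\R$ onto an open set containing $\M\setminus\inter\C$.

Under Assumption~\ref{as:kkt}, an \emph{ascent field} is a complete smooth field $Y$ on $\M\setminus\{\theta^*\}$ with $\Lie_Yg_i>0$ wherever $g_i\ge0$, and $\Lie_Yf>0$ on $\C\setminus\{\theta^*\}$.

\begin{proposition}[Ascent fields]\label{prop:ascent}
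Under Assumption~\ref{as:kkt} there is an ascent field that also satisfies \eqref{eq:X}. Every orbit of every ascent field tends to $\theta^*$ in backward time and crosses $\Sigma$ exactly once.
\end{proposition}
\begin{proof}
Let $\theta\in\C\setminus\{\theta^*\}$. If no tangent vector increased $f$ and all active $g_i$, then Gordan's alternative and MFCQ would make $\theta$ a KKT point. Such a vector also satisfies \eqref{eq:cq}. Off $\C$ use $\CQ(U)$, and patch as before.

We claim that no half-orbit has a limit point $\theta'\ne\theta^*$. Since $P$ is monotone along orbits, it would be constant on the orbit of $\theta'$. That orbit would lie in $\C$, hence in $\inter\C$. As $\C$ is backward invariant, the half-orbit would eventually lie in $\C$, where $f$ is monotone. Then $f$ would be constant on the orbit of $\theta'$, contradicting $\Lie_Yf>0$.

Backward orbits stay in compact subsets of $\M$, so they tend to $\theta^*$. A forward orbit cannot tend to $\theta^*$, since $f$ increases while it is in $\C$ and $P$ increases afterwards. So it leaves the compact set $W$. It cannot return, because $\Lie_YP>0$ on $\Sigma$.
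\end{proof}

\begin{proposition}[$\Sigma$ is a standard sphere]\label{prop:sphere}
The manifold $\Sigma$ is diffeomorphic to $S^{d-1}$ in each of these cases:
\begin{enumerate}[i)]
\item Assumption~\ref{as:kkt} holds and $d\ne5$;
\item $l=0$ and $n\ne5$;
\item Assumption~\ref{as:kkt} holds and $f,g,h$ are real-analytic.
\end{enumerate}
\end{proposition}
\begin{proof}
Case i): an ascent field identifies $W\setminus\{\theta^*\}$ with $\Sigma\times(-\infty,0]$. Its one-point compactification $W$ is thus a cone over $\Sigma$ and is contractible. The sets $\Sigma\times(-\infty,s)$ and the punctured coordinate balls are two nested bases of punctured neighborhoods of $\theta^*$. Within each basis the inclusions are homotopy equivalences. Interleaving the bases shows that $\Sigma$ is homotopy equivalent to $S^{d-1}$.

For $d\le4$ the claim follows from the classification of curves and surfaces and the Poincar\'e conjecture \cite{mt}. For $d\ge6$, a compact contractible smooth $d$-manifold with simply connected boundary is diffeomorphic to a disc \cite[Section 9]{milnorh}.

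Case ii): the flow of $X$ identifies $\R^n\setminus\inter W$ with $\Sigma\times[0,\infty)$. So $W$ is a deformation retract of $\R^n$. Interleave the sets $\R^n\setminus X_s(W)$ with complements of large balls, and conclude as in i).

Case iii): at each $\theta\ne\theta^*$ near $\theta^*$, some tangent vector satisfies the ascent inequalities and also increases $\psi=\|\theta-\theta^*\|^2$. Otherwise Gordan's alternative gives a nontrivial relation
\[
\lambda\nabla\psi+\mu\nabla f+\textstyle\sum_iu_i\nabla g_i\perp T_\theta\M
\]
with nonnegative coefficients, where $u_i=0$ if $g_i(\theta)<0$, and $\mu=0$ if $\theta\notin\C$. Apply Proposition~\ref{prop:curve}, in analytic coordinates on $\M$, to $\psi$, $f-f(\theta^*)$ and the constraints active at $\theta^*$. It gives $\lambda=0$, which contradicts the existence of an ascent field.

So some ascent field points strictly outward along a small level set of $\psi$, which is a standard sphere. Every orbit crosses this sphere and $\Sigma$ exactly once and transversally, so the two are diffeomorphic.
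\end{proof}

\subsection{The Chart Outside the Feasible Set}
Let $\sigma:S^{d-1}\to\Sigma$ be any $C^2$ homeomorphism. Choose $s_0$ with $X_{\log2-s_0}(W)\subset\inter\C$ and put
\[
E(x)=X_{\log\|x\|-s_0}\big(\sigma(x/\|x\|)\big),\qquad\gamma_u=g_u\circ E .
\]
Then $\gamma_u<0$ for $0<\|x\|\le2$, and $x^\top\nabla\gamma_u=(\Lie_Xg_u)\circ E$. By \eqref{eq:X}, Proposition~\ref{prop:radial} applies with $A=\{(u,x):\gamma_u(x)\ge0\}$. On $B\setminus\{0\}$ we define $\Psi_0=E\circ T$ and $\Gamma_u=g_u\circ\Psi_0$, and we put $K=\{0\}\cup\Psi_0^{-1}(\C)$.

The set $K$ is compact and contains the unit ball in its interior. Since $\Gamma_i$ increases radially at its zeros, $\bd K=\{\max_i\Gamma_i=0\}$. Thus $\Psi_0$ maps $B\setminus\inter K$ homeomorphically onto $\M\setminus\inter\C$, and $\bd K$ onto $\bd\C$. For $b\in\bd K$ pick $i$ with $\Gamma_i(b)=0$ and write $\nu_b=\nabla\Gamma_i(b)$.

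\begin{proposition}[Convexity outside $\C$]\label{prop:outside}
The set $K$ is convex, and there is $c_0>0$ with
\begin{equation}\label{eq:uniform}
\nu_b^\top(y-b)\le-c_0\|y-b\|^2,\qquad y\in K,\ b\in\bd K .
\end{equation}
Every chart $\Psi:B\to\M$ that equals $\Psi_0$ on $B\setminus\inter K$ satisfies (C1).
\end{proposition}
\begin{proof}
The function $[\Gamma_u]_+$, extended by zero at the origin, is locally convex by Proposition~\ref{prop:radial}i). So it is convex on $B$, and $K$ is convex.

At a point where $\Gamma_u\ge0$, the tangent plane of $\Gamma_u$ supports $[\Gamma_u]_+$ locally, hence globally. Its value at $0$ is at most $-1$ by Proposition~\ref{prop:radial}ii). Let $G_u$ be the supremum of these planes and the constant $-1$. Then $G_u$ is convex, $G_u(0)=-1$, and $G_u\le[\Gamma_u]_+$ with equality where $\Gamma_u\ge0$. If $\Gamma_u(y)<0$, then $G_u(\lambda y)\le0$ for some $\lambda>1$, so $G_u(y)<0$. On $\inter K$ both $G_u$ and $g_u\circ\Psi$ are negative. This gives (C1).

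The Hessian of $\Gamma_i$ is uniformly positive definite within some distance $r_0$ of the compact set $K\cap\{\Gamma_i=0\}$. Taylor's formula and $\Gamma_i(y)\le0$ give \eqref{eq:uniform} for $\|y-b\|\le r_0$. For other $y\in K$, apply this to the point of the segment $[b,y]$ at distance $r_0$ from $b$, and multiply $c_0$ by $r_0/\diam K$.
\end{proof}

\begin{theorem}[The constraint qualification is convexity]\label{thm:constraints}
Let $l=0$, $n\ne5$, and let Assumption~\ref{as:compact} hold. Then $\CQ(U)$ holds if and only if some chart satisfies (C1). For $U=\Delta$ this characterizes Assumption~\ref{as:cq}.
\end{theorem}
\begin{proof}
One direction is Proposition~\ref{prop:easy}. For the other, take a diffeomorphism $\sigma$ from Proposition~\ref{prop:sphere}ii). The image of the unit sphere under $\Psi_0$ is a smooth sphere in $\R^n$. The compact region $X_{-s_0}(W)$ that it bounds is a topological ball \cite{brown}. So the restriction of $\Psi_0$ to $\{\|y\|\ge1\}$ extends over the unit ball to a chart, and Proposition~\ref{prop:outside} applies.
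\end{proof}

\section{Convexity of the Program}\label{sec:objective}
\subsection{Design}\label{sec:design}
Let Assumption~\ref{as:kkt} hold as well. The chart is already fixed on $\bd K$. We extend the boundary values of the objective to a convex function on $K$, and then send segments from its minimizer to ascent curves of $f$, matching values.

Fix an integer $q\ge1$ and put $\tau=(f-f(\theta^*))^{1/q}$ where $f\ge f(\theta^*)$. Let $y^*=\Psi_0^{-1}(\theta^*)$ if $\theta^*\in\bd\C$, and $y^*=0$ otherwise. We need the condition
\begin{equation}\label{eq:phi}
\tau\circ\Psi_0=\varphi\ \text{ on }\bd K\quad\text{for some }\varphi\in C^2(\R^d),
\end{equation}
which is automatic for $q=1$.

\begin{proposition}[Convex extension]\label{prop:F}
Under \eqref{eq:phi} there is a convex Lipschitz function $F$ on $K$ with $F=\varphi$ on $\bd K$, $F(y^*)=0$, and $F>0$ elsewhere.
\end{proposition}
\begin{proof}
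For $b\in\bd K$ let
\[
\ell_b(y)=\varphi(b)+(\nabla\varphi(b)+\Lambda\nu_b)^\top(y-b).
\]
By \eqref{eq:uniform} and Taylor's formula, one large $\Lambda$ gives $\ell_b\le\varphi$ on $\bd K$ and $\ell_b(0)\le0$, for all $b$. Let $\mu(r)$ be the infimum of $1$ and the values $\varphi(b)$ with $b\in\bd K$ and $\|b-y^*\|\ge r$. It is nondecreasing, and positive for $r>0$. So $\kappa(r)=(\diam K)^{-1}\int_0^r\mu$ is convex, Lipschitz and strictly increasing, and $\kappa(\|b-y^*\|)\le\varphi(b)$ on $\bd K$. Take $F(y)=\max\{\sup_b\ell_b(y),\,\kappa(\|y-y^*\|)\}$.
\end{proof}

Consider boundary points $b=y^*+\rho\omega$ and $b'=y^*+\rho'\omega'$, with unit vectors $\omega,\omega'$ and $0<\rho\le\rho'$. Using \eqref{eq:uniform} at $b$, first with $y^*$ and then with $b'$, gives
\[
\nu_b^\top\omega\ge c_0\rho,\qquad\nu_b^\top(\rho'\omega'-\rho\omega)\le-c_0(\rho'-\rho)^2 .
\]
Together these give $c_0(\rho'-\rho)\le\|\nu_b\|\|\omega-\omega'\|$. Hence, for $y\in K\setminus\{y^*\}$, the ray from $y^*$ through $y$ contains exactly one point $\beta(y)$ of $\bd K\setminus\{y^*\}$, and
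\begin{equation}\label{eq:beta}
\lip\beta(y)\le c/\|y-y^*\| .
\end{equation}
The function $F$ increases strictly along these rays. So $y\mapsto(\Psi_0(\beta(y)),F(y))$ is a locally Lipschitz bijection from $K\setminus\{y^*\}$ onto
\[
\mathcal D=\{(p,t):p\in\bd\C,\ 0<t\le\tau(p)\}.
\]

A \emph{filling} is a locally Lipschitz bijection $H:\mathcal D\to\C\setminus\{\theta^*\}$ with $\tau(H(p,t))=t$ and $H(p,\tau(p))=p$. Every ascent field $Y$ provides one. By Proposition~\ref{prop:ascent}, each point of $\C\setminus\{\theta^*\}$ lies on the backward orbit of a unique $p\in\bd\C$. Along that orbit $\tau$ decreases to zero with nonzero derivative. Let $H_Y(p,t)$ be its point with $\tau=t$. This map is locally Lipschitz by the implicit function theorem.

Given a filling $H$, define
\begin{equation}\label{eq:Psi}
\Psi(y)=\begin{cases}\Psi_0(y),&y\in B\setminus K,\\ H\big(\Psi_0(\beta(y)),F(y)\big),&y\in K\setminus\{y^*\},\\ \theta^*,&y=y^* .\end{cases}
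\end{equation}

\begin{proposition}[The full chart]\label{prop:full}
The map \eqref{eq:Psi} is a chart with properties (C1) and (C2), and $f\circ\Psi$ is Lipschitz on $K$.
\end{proposition}
\begin{proof}
The map is a bijection onto $\M$ and equals $\Psi_0$ on $\bd K$. On $K$ we have $f\circ\Psi=f(\theta^*)+F^q$, which is convex and Lipschitz with unique minimizer $y^*$. Since $\theta^*$ is the only minimizer on the compact set $\C$, this identity also gives continuity at $y^*$. By invariance of domain, $\Psi$ is a homeomorphism. A segment splits into at most three pieces, each contained in $K$ or in $B\setminus\inter K$. So the Lipschitz bounds on the two sides combine away from $y^*$. Property (C1) follows from Proposition~\ref{prop:outside}.
\end{proof}

\subsection{Analysis at the Minimizer}
The bound \eqref{eq:beta} blows up at $y^*$, and we have no control of $H_Y$ as $t\to0$. For analytic data both defects can be repaired by a better choice of $q$, $H$ and $\sigma$.

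\begin{proposition}[Lipschitzness at the minimizer]\label{prop:analytic}
If $f,g,h$ are real-analytic, the choices above can be made so that \eqref{eq:phi} holds and $\Psi$ is locally Lipschitz on $B$.
\end{proposition}
\begin{proof}
\emph{Step 1: a cone structure adapted to $f$.} By the \L ojasiewicz inequality on $\C$, we can fix $q$ so that $\tau(\theta)\ge2\|\theta-\theta^*\|$ on $\C\cap\{\tau\le\delta_1\}$ for some $\delta_1>0$. On this set define
\[
\iota(\theta)=\big(\theta-\theta^*,\ (\tau(\theta)^2-\|\theta-\theta^*\|^2)^{1/2}\big).
\]
This is a subanalytic embedding with $\|\iota\|=\tau$. It is locally Lipschitz off $\theta^*$, and its inverse is Lipschitz. Apply Theorem~\ref{thm:valette} to its image, with small $\delta$. Put
\begin{gather*}
L=\C\cap\{\tau=\delta\},\qquad R(z,t)=\iota^{-1}\big(J(t\,\iota(z)/\delta)\big),\\
\eta=J^{-1}\circ\iota,\qquad\zeta=\iota^{-1}(\delta\eta/\|\eta\|).
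\end{gather*}
Then $\|\eta\|=\tau$. The map $R$ is a homeomorphism from $L\times(0,\delta]$ onto $\C\cap\{0<\tau\le\delta\}$, with locally Lipschitz inverse $(\zeta,\tau)$. Moreover $R(z,\delta)=z$ and
\begin{equation}\label{eq:R}
\|R(z,t)-R(z',t')\|\le c\,(|t-t'|+t\|z-z'\|).
\end{equation}

\emph{Step 2: the filling.} Near $L$, the set $\{\tau=\delta\}$ is a smooth hypersurface of $\M$, because $\Lie_Yf>0$ on $L$. At each $\theta\in L_0=L\cap\bd\C$, some vector tangent to this hypersurface decreases all active $g_i$. Otherwise $\nabla g_u-\mu\nabla f\perp T_\theta\M$ for some $\mu\in\R$ and some $u\in\Delta$ supported on the active constraints. For small $\delta$, Proposition~\ref{prop:curve} applied to this relation or to its negative gives $\mu=0$, which contradicts MFCQ.

Patching gives a smooth field $Z$ on the hypersurface that points strictly into $L$ along $L_0$. For each $a\ge0$, following orbits backward shows that
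\begin{equation}\label{eq:partition}
L=Z_a(L)\ \sqcup\bigsqcup_{0\le s<a}Z_s(L_0).
\end{equation}
Flow boxes of $Z$ and $X$ show that $L$ and $\C$ are topological manifolds with boundaries $L_0$ and $\bd\C$. Homeomorphisms preserve boundaries, so $R$ maps $L_0\times(0,\delta)$ onto $\bd\C\cap\{0<\tau<\delta\}$.

For $p\in\bd\C\setminus\{\theta^*\}$ put $t_p=\min\{\tau(p),\delta\}$ and $z_p=\zeta(H_Y(p,t_p))$. Define
\[
H(p,t)=\begin{cases}H_Y(p,t),&t\ge\delta,\\ R\big(Z_{t_p-t}(z_p),t\big),&t\le\delta .\end{cases}
\]
The formulas agree at $t=\delta$, and $H$ is locally Lipschitz with $\tau(H(p,t))=t$ and $H(p,\tau(p))=p$. To see that $H$ is bijective, fix $t<\delta$. As $p$ ranges over $\bd\C\cap\{\tau\ge\delta\}$, the point $z_p$ covers $L$ exactly once. As $p$ ranges over $\bd\C\cap\{t\le\tau<\delta\}$, the pair $(z_p,t_p)$ covers $L_0\times[t,\delta)$ exactly once. By \eqref{eq:partition} with $a=\delta-t$, the map $H(\cdot,t)$ is a bijection onto $\C\cap\{\tau=t\}$. So $H$ is a filling.

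\emph{Step 3: the parametrization of $\Sigma$.} By Proposition~\ref{prop:sphere}iii), $\Sigma$ is a standard sphere. If $\theta^*\in\inter\C$ or $d=1$, let $\sigma$ be a diffeomorphism. Then \eqref{eq:phi} holds and $\beta$ stays away from $y^*$.

Otherwise choose $X$ to be a coordinate field of analytic coordinates near $\theta^*$. There $\bd\C$ is the graph of a minimum of finitely many analytic functions of the other $d-1$ coordinates. The flow carries these coordinates to smooth coordinates on a piece of $\Sigma$. Let $\pi:\Sigma\to\bd\C$ be the projection along orbits of $X$. In these coordinates $(\eta,\tau)\circ\pi$ is continuous and subanalytic near $\pi^{-1}(\theta^*)$. Take $\sigma$ from Proposition~\ref{prop:reparam}. Then
\[
(\bar\eta,\bar\tau)(y)=(\eta,\tau)\big(\pi(\sigma(y/\|y\|))\big)
\]
is $C^2$ near $y^*$ and agrees there with $(\eta,\tau)\circ\Psi_0$ on $\bd K$. Near every other point of $\bd K$, the function $\tau\circ\Psi_0$ is itself $C^2$. A partition of unity gives \eqref{eq:phi}.

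Since $\bar\tau\ge0$ vanishes at $y^*$, we have $\|\bar\eta\|=\bar\tau=O(\|y-y^*\|^2)$. So the derivative of $\bar\eta$ vanishes at $y^*$, and
\begin{equation}\label{eq:eta}
\lip\bar\eta(b)\le c\,\|b-y^*\|\quad\text{for $b$ near }y^* .
\end{equation}

\emph{Step 4: the estimate.} On $\bd K\setminus\{y^*\}$, let $\lambda(b)$ be the local Lipschitz constant of the map $b\mapsto(z_p,t_p)$, where $p=\Psi_0(b)$. Let $y\in K$ satisfy $0<F(y)<\delta$, and put $b=\beta(y)$. Convexity gives $F(y)\le\varphi(b)\|y-y^*\|/\|b-y^*\|$. With \eqref{eq:beta} and \eqref{eq:R} we obtain
\begin{align*}
\lip(\Psi|_K)(y)&\le c+c\,F(y)\,\lambda(b)\lip\beta(y)\\
&\le c+c\,\frac{\varphi(b)\lambda(b)}{\|b-y^*\|}.
\end{align*}
By compactness the last fraction is bounded for $b$ outside any neighborhood of $y^*$. For $b$ near $y^*$, the point $z_p$ is a Lipschitz function of $\bar\eta(b)/\|\bar\eta(b)\|$, and $t_p=\|\bar\eta(b)\|=\varphi(b)$. So \eqref{eq:eta} gives $\lambda(b)\le c\|b-y^*\|/\varphi(b)$, and the fraction is bounded there too.

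Thus $\lip(\Psi|_K)$ is bounded on $K\setminus\{y^*\}$. Since $K$ is convex and $\Psi$ is continuous, $\Psi$ is Lipschitz on $K$. This combines with the bound outside $K$ as in Proposition~\ref{prop:full}.
\end{proof}

\subsection{Main Results}
\begin{theorem}[Exact hidden convexity]\label{thm:main}
Let Assumption~\ref{as:compact} hold, and suppose that $f,g,h$ are real-analytic or that $d\ne5$. Then $\CQ(U)$ and Assumption~\ref{as:kkt} both hold if and only if some chart satisfies (C1) and (C2). In that case the chart can be chosen so that:
\begin{enumerate}[i)]
\item $\Omega$ is an open ball;
\item $\Psi$ is locally Lipschitz on all of $\Omega$ if the data are real-analytic;
\item on each compact convex set $S\subset\Omega$, the function $V_\epsilon\circ\Psi$ is convex for all sufficiently small $\epsilon>0$.
\end{enumerate}
In particular, Assumptions~\ref{as:cq}--\ref{as:compact} give such a chart with $U=\Delta$. For $l=0$, its existence is equivalent to Assumptions~\ref{as:cq} and~\ref{as:kkt}.
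\end{theorem}
\begin{proof}
Everything but iii) follows from Propositions~\ref{prop:meaning}, \ref{prop:easy}, \ref{prop:sphere}, \ref{prop:full} and~\ref{prop:analytic}. For data that are not analytic we take $q=1$, $H=H_Y$ and a diffeomorphism $\sigma$.

At a point of $S\setminus K$ some $\Gamma_i$ is positive. Its Hessian is uniformly positive definite on $S\cap\{\Gamma_i\ge0\}$, and the Hessian of $f\circ\Psi_0$ is bounded there. So for small $\epsilon$, the function $V_\epsilon\circ\Psi$ is convex near every point of $S\setminus K$. It is also convex on $K$.

In $K$, near $\bd K$, the difference $f\circ\Psi-f\circ\Psi_0$ is Lipschitz and vanishes on $\bd K$. The distance to $\bd K$ is at most $c|\max_i\Gamma_i|$ there, since $y^\top\nabla\Gamma_i\ge\frac12$ wherever $\Gamma_i$ is close to zero. So for some $\Lambda'>0$,
\[
V_\epsilon\circ\Psi\ge f\circ\Psi_0+\Lambda'\max_i\Gamma_i
\]
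in $K$ near $\bd K$. If $1/\epsilon\ge\Lambda'$, this also holds outside $K$. Hence at each $b\in\bd K$, the function $V_\epsilon\circ\Psi$ is touched from below by the $C^2$ function $f\circ\Psi_0+\Lambda'\Gamma_i$, where $\Gamma_i(b)=0$. Along a line through $b$, its left derivative at $b$ is therefore at most its right derivative. By \eqref{eq:uniform} a line meets $\bd K$ at most twice, and iii) follows.
\end{proof}

The sets $\Psi^{-1}(\C_{\bar g,\bar h})$ are convex. So iii) applies to the compact invariant sets of the Lyapunov argument in \cite{wcs}, intersected with $\M$.

If only the feasible set is of interest, no global constraint qualification is needed. The next result produces a change of variables of the kind assumed in \cite{fhh}.

\begin{corollary}[Converse to hidden convexity]\label{cor:converse}
Let $f,g,h$ be real-analytic, let $\C$ be compact and nonempty, and let MFCQ hold on $\C$. Then \eqref{eq:nlp} has exactly one KKT point if and only if there are a compact convex set $K\subset\R^d$ and a Lipschitz homeomorphism $\Psi:K\to\C$ such that $f\circ\Psi$ is convex with a unique minimizer.
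\end{corollary}
\begin{proof}
Sufficiency is the second half of the proof of Proposition~\ref{prop:easy}. For necessity, MFCQ makes every minimizer a KKT point, so Assumption~\ref{as:kkt} holds. Let $U$ be the set of vertices. Then \eqref{eq:cq} is solvable on a compact neighborhood $\mathcal N$ of $\C$. Choose $a>0$ with $\max_ig_i>a$ on $\bd\mathcal N$. The open set $\mathcal N\cap\{\max_ig_i<a\}$ satisfies $\CQ(U)$ and Assumption~\ref{as:compact}. The analytic case of Theorem~\ref{thm:main} did not use that $\M$ is closed in $\R^n$, so it applies with this set in place of $\M$.
\end{proof}

A second-order condition gives a smooth chart in every dimension.

\begin{theorem}[Smooth chart]\label{thm:smooth}
Let $\CQ(U)$ and Assumptions~\ref{as:kkt} and~\ref{as:compact} hold. Suppose that the active constraint gradients at $\theta^*$, including those of $h$, are linearly independent. Let $u^*$ be the multiplier of $g$, and suppose that $(f+u^{*\top}g)|_\M$ has a positive definite Hessian at $\theta^*$. Then there is a diffeomorphism $\Psi$ from a ball onto $\M$ with $\nabla^2(f\circ\Psi)\succ0$ on $\Psi^{-1}(\C)$, and $\nabla^2(g_u\circ\Psi)\succ0$ wherever $g_u\circ\Psi\ge0$, $u\in U$.
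\end{theorem}
\begin{proof}
Number the active constraints first. For each $a>0$, the inverse function theorem gives coordinates $x$ centered at $\theta^*$ in which they read $g_i=x_i+a\|x\|^2$. We may take the same differential at $\theta^*$ for all $a$. For small $a$,
\[
\nabla^2f(0)=\nabla^2(f+u^{*\top}g)(0)-2a\textstyle\sum_iu_i^*\,I\succ0 .
\]
If $g_u(0)\ge0$, then $u$ is supported on the active constraints and $\nabla^2g_u(0)=2aI$. By compactness of $U$, there is a coordinate ball on which $f$ has a positive definite Hessian, and so does every $g_u$ that is nonnegative somewhere in the ball. Since $g_u(0)\le0$ and $0$ minimizes $f$ on $\C$, strict convexity shows that the field $\dot x=x$ satisfies \eqref{eq:X} and the ascent inequalities on the punctured ball.

Patch this field with the one from Proposition~\ref{prop:ascent}. This gives an ascent field $Y$ that satisfies \eqref{eq:X} and equals $\dot x=x$ on a smaller ball, which we rescale to $\|x\|\le2$. All backward orbits tend to $\theta^*$. So $E(x)=Y_s(e^{-s}x)$, for large $s$, defines a diffeomorphism $\R^d\to\M$ that extends the coordinates and carries $\dot x=x$ to $Y$. Apply Proposition~\ref{prop:radial} to the functions $g_u\circ E$ on the sets where they are nonnegative, together with $f\circ E$ on $E^{-1}(\C)$. Then take $\Psi=E\circ T$.
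\end{proof}

\emph{Comments on dimension five:} Theorems~\ref{thm:main} and~\ref{thm:smooth} leave one case open. It has $d=5$, data that are not analytic, and a minimizer that violates the hypotheses of Theorem~\ref{thm:smooth}. There $\Sigma$ is a homotopy $4$-sphere, and our proof works whenever $\Sigma$ is diffeomorphic to $S^4$. The same remark applies to Theorem~\ref{thm:constraints} with $n=5$.

\section{Examples}\label{sec:examples}
\emph{A 2D example:} Let $f=\theta_1^2+\theta_2^4$ and
\[
g_1=\theta_1\theta_2-1,\quad g_2=-\theta_1\theta_2-1,\quad g_3=\tfrac18\|\theta\|^2-1 .
\]
The feasible set is a nonconvex cross. The vector $\xi=-\alpha\theta/2$ satisfies \eqref{eq:qp} strictly, and $g_3$ is proper. Multiplying the stationarity condition by $\theta^\top$ gives $2\theta_1^2+4\theta_2^4+2\sum_iu_i=0$, so $0$ is the only KKT point. By Theorem~\ref{thm:main}, one locally Lipschitz chart makes $f|_\C$ and all $[g_u]_+$ convex.

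No chart makes $g_1$ and $g_2$ themselves convex. Their sum is constant, so both would be affine, and the union of the two axes would be homeomorphic to an interval. Thus (C1) cannot be extended to negative constraint values.

\emph{The domain may have to be bounded:} Let $n=1$, $f=\theta^2$, $g_1=\theta^2-1$ and $g_2=2g_1+\sin g_1$. Each $g_u$ has its only critical point at $0$, where it is negative, and all three assumptions hold. Take a chart with (C1), which we may assume increasing. Where $\Psi>1$, both $p=g_1\circ\Psi$ and $2p+\sin p$ are convex. So the right derivatives $p'$ and $(2+\cos p)p'$ are nondecreasing, and $p'$ at least triples as $p$ runs from $2\pi j$ to $2\pi j+\pi$. Hence $p$ reaches infinity over a finite interval. The same holds where $\Psi<-1$, so $\Omega$ is bounded.

\emph{Smoothness does not give a Lipschitz chart:} Let $n=1$ and $g=\theta^2-1$. Let $f$ be the smooth even function with $f(0)=0$ and
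\[
f'(\theta)=e^{-1/\theta}\big(\sin^2(1/\theta)+e^{-1/\theta}\big),\qquad\theta>0 .
\]
All three assumptions hold. If a chart with (C2) were Lipschitz on $K$, then \eqref{eq:domination} would give $f\le c|f'|$ on $\C$. At $\theta=1/(\pi j)$, however, $f'=e^{-2\pi j}$ and $f\ge cj^{-2}e^{-\pi j}$. So analyticity cannot be weakened to smoothness in Theorem~\ref{thm:main}ii) or in Corollary~\ref{cor:converse}.

\emph{Equalities cannot be made affine off $\M$:} Let $n=2$, $\rho=(1+\theta_1^2)^{1/2}$, and
\[
f=\theta_1,\quad h=\rho-e^{\theta_2},\quad g=\theta_1^2+\frac{h^2}{1-h/\rho}-1 .
\]
The pair $(\theta_1,h)$ is a global coordinate system. Let $X$ be the field with $\Lie_X\theta_1=\theta_1$ and $\Lie_Xh=h$. For $w=h/\rho<1$ we have $\Lie_Xw=w/\rho^2$ and $w/(1-w)>-1$, which gives $\Lie_Xg\ge g+1$. So $-\alpha X$ is a Slater point of \eqref{eq:qp} everywhere. The function $g$ is proper, and the only KKT point is $(\theta_1,h)=(-1,0)$. Yet $\{h=2\}$ has two components, so no homeomorphism from a convex set onto $\R^2$ makes $h$ affine.

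\emph{Theorem~\ref{thm:constraints} needs $l=0$:} We borrow a device used in \cite{bcr}. Let $\mathcal W$ be a compact contractible smooth $4$-manifold whose boundary is not simply connected \cite{mazur}. Then $\inter\mathcal W\times\R$ is diffeomorphic to $\R^5$ \cite{stallings}. Let $h$ be the last coordinate. Using a collar, choose a function $g$ on $\inter\mathcal W$ that is proper and bounded below, and whose nonnegative levels are regular and diffeomorphic to $\partial\mathcal W$. Assumptions~\ref{as:cq} and~\ref{as:compact} hold, since $g$ and $h$ depend on separate variables. But neither $\bd\C$ nor $\Sigma$ is a sphere. So no chart satisfies (C1). By Proposition~\ref{prop:sphere}i), \emph{every} smooth objective has at least two KKT points under these constraints.

\section{Conclusion}
For real-analytic data, the nonconvex programs admitted by the global theory of GMC-ES are, once the equalities are eliminated, convex programs seen through a locally Lipschitz chart. The constraint qualification on the QP expresses convexity of all combined constraint violations. Uniqueness of the KKT point then expresses convexity of the objective with a unique minimizer. Conversely, an inequality-constrained program with such a chart and with compact relaxed feasible sets meets the hypotheses of \cite{wcs}, even if the chart is unknown to the user.

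\end{document}
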